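# A Sharp Law for the Variance Caused by Noisy Communication in Decentralized Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized critics that exchange messages over a noisy channel can remove the resulting bias, but they pay for it in variance. We determine how large this variance must be. Suppose that $N$ agents broadcast $k$ symbols each on average over a finite channel with positive transition probabilities, with arbitrary interaction and relaying. We prove that the least worst-case variance $V$ of an unbiased communicating critic satisfies

$$\ln(1+V)=N\exp\!\big(-\exp(\Lambda k+O(\ln k))\big),$$

where $\Lambda$ is the largest log-likelihood ratio of the channel. The law holds from constant $k$ up to $k$ of order $\ln N$. At every constant budget, the variance is therefore exponential in the number of agents. The lower bound is an exponential strong converse for noisy broadcast: for almost every centralized critic, nothing that an agent can compute has more than exponentially small correlation with it. A matching protocol serves all agents and all critics at once.

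## 1 Introduction

Cooperative multi-agent reinforcement learning often uses actor-critic methods, in which a critic evaluates joint behavior and guides each agent's policy. Without a central trainer, each agent can keep its own critic and let the critics exchange messages [2, 3]. Zhu, Dastani and Wang [1] study this setting under the name Decentralized Communicating Critics and Decentralized Actors (DCCDA). They show that a communicating critic which equals the centralized critic on average gives a policy gradient with at least the variance of centralized training (CTDE). In their non-idealistic setting, a surrogate correction cancels the noise at each receiver, which removes bias and adds variance.

These results give the sign of the effect. They leave open its size, and whether better messages or baselines can remove it. A simple example shows what is at stake. Let each agent hold a sign, let the critic be the product of the signs, and let each reception be flipped with probability $\varepsilon$. Correcting every received sign gives an unbiased critic with variance $(1-2\varepsilon)^{-2(N-1)}-1$. Repeating each sign $k$ times only replaces $\varepsilon$ by $e^{-\Theta(k)}$. Agents can do much better, because each broadcast is heard independently by many teammates, who can relay what they heard. A complete answer must account for every such protocol.

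We give this answer for worst-case critics. Theorem 1 determines the variance as a function of the team size, the budget and the channel. The channel enters the leading term through one number, its local differential privacy parameter $\Lambda$. The variance falls from $\exp(N^{1-o(1)})$ to below every inverse polynomial as $k$ crosses $(\ln\ln N)/\Lambda$.

The main step is Theorem 2, which applies to biased critics as well. Below the threshold, the messages are almost useless for predicting the centralized critic, so no message-dependent baseline can repair the loss. Theorem 3 gives the matching protocol.

## 2 Related Works

**Communication and Variance in Multi-agent Learning.** Lyu et al. [5] compare centralized and decentralized critics, and Kuba et al. [6] derive optimal baselines. Noisy messages appear in learned communication [4] and in PAC analyses of cooperative learning [7]. The closest work is [1]. It transfers message noise to the rewards and uses the unbiased surrogates of [8, 9]. We keep the noise on the channel and optimize over the messages.

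**Computation over Noisy Broadcasts.** Our communication model is due to El Gamal [10]. For the binary symmetric channel, Gallager [11] recovers all $N$ input bits with $O(N\ln\ln N)$ broadcasts. Goyal, Kindler and Saks [12] prove that this order is necessary. They also compute symmetric functions, including the product above, with $O(N)$ broadcasts and constant error. Their work leaves open whether any Boolean function needs more at constant error; see also [13]. A variance lower bound requires a much stronger statement about a single output bit, namely that its advantage over guessing is exponentially small. We prove this statement and match its exponent. The known bounds change for erasures [14] and for adaptive speaking orders [15], which we do not treat.

**Techniques.** Lemma 1 combines the reduction of [12] with the representation of private channels by randomized response [16]. Lemma 2 is a reverse hypercontractive inequality in the sense of [17]. Such inequalities [18] and concentration of measure [19] are established tools for strong converses. Lemma 4 uses Maurey's sampling method [20]. Our protocol uses Gallager's scheme as its first stage, a confirmation phase as in [21], and helpers as in [14].

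## 3 Preliminaries

### 3.1 Multi-Agent Reinforcement Learning with Noisy Broadcasts

Consider one time step of a Dec-POMDP with $N$ agents. Agent $j$ holds its history and action $z_j=(h_j,a_j)$, encoded in $b\ge1$ bits. The centralized critic is a function $Q(z)\in[-1,1]$ of $z=(z_1,\dots,z_N)$.

The channel $W(y|u)$ has finite input alphabet $\mathcal U$, a finite output alphabet, and positive entries. We assume that it is not constant, so that

$$\Lambda=\max_{u,u',y}\ln\frac{W(y|u)}{W(y|u')}\in(0,\infty).$$

For the binary symmetric channel with crossover probability $\varepsilon<1/2$, we have $\Lambda=\ln\frac{1-\varepsilon}{\varepsilon}$.

A *protocol of budget $k$* has at most $kN$ slots, each assigned in advance to one speaker. Some agents may have more slots than others. The speaker chooses a symbol $u$ from its local data, its earlier receptions, and private or shared randomness. Every agent then receives an independent sample from $W(\cdot|u)$. This includes the speaker, which could simulate its own sample. The *view* $v_i$ of agent $i$ consists of $z_i$, its receptions and the randomness available to it.

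### 3.2 Policy Gradients under Different Settings

A communicating critic $\hat Q_i$ is any real function of $v_i$. It is *unbiased* if $\mathbb E[\hat Q_i\mid z]=Q(z)$ for every $z$. This is the identity behind both variance theorems of [1]. The sample gradients are

$$\hat g^i_{CTDE}=Q(z)\,\nabla_{\theta_i}\log\pi_i(a_i|h_i),\qquad \hat g^i_{DCCDA}=\hat Q_i\,\nabla_{\theta_i}\log\pi_i(a_i|h_i).$$

Write $S=\|\nabla_{\theta_i}\log\pi_i(a_i|h_i)\|^2$. For an unbiased critic, the law of total variance gives

$$\operatorname{Var}(\hat g^i_{DCCDA})-\operatorname{Var}(\hat g^i_{CTDE})=\mathbb E\big[S\operatorname{Var}(\hat Q_i\mid z)\big].$$

We therefore define the variance caused by communication as

$$V(N,k)=\sup_Q\ \inf\ \max_z\ \operatorname{Var}(\hat Q_1\mid z).$$

The infimum is over protocols of budget $k$ and unbiased critics $\hat Q_1$. Both may depend on $Q$.

## 4 Methods

### 4.1 Variance Analysis

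**Theorem 1.** *There are constants $c,C,k_0>0$, depending only on $W$ and $b$, such that for all integers $k_0\le k\le c\ln N$,*

$$N\exp\!\big(-k^{C}e^{\Lambda k}\big)\ \le\ \ln\big(1+V(N,k)\big)\ \le\ N\exp\!\big(-k^{-C}e^{\Lambda k}\big).$$

**Proof Sketch** (full proof in Appendix C). An unbiased critic has correlation one with a sign-valued $Q$. If the view predicts $Q$ poorly, this forces a large second moment. The bounds then follow from Theorems 2 and 3, together with a two-point argument for large $k$.

**Corollary 1.** *The least budget with $V(N,k)\le1$ is $(\ln\ln N)/\Lambda+O(\ln\ln\ln N)$. For fixed $\delta\in(0,1)$, we have $V\ge\exp(N^{1-o(1)})$ if $k\le(1-\delta)(\ln\ln N)/\Lambda$, and $V\le N^{-\omega(1)}$ if $k\ge(1+\delta)(\ln\ln N)/\Lambda$.*

For the lower bound, it suffices to give each agent one bit $x_j$, with $x$ uniform on $\{0,1\}^N$.

**Theorem 2.** *There is a constant $C$, depending only on $W$, with the following property. Let $k\ge1$ be an integer and let*

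$$1\le s\le N\exp\!\big(-Ck^3e^{\Lambda k}\big).$$

*Let $f:\{0,1\}^N\to\{-1,1\}$ be uniformly random. More generally, let its values be uniform and $t$-wise independent with $t\ge CN^5e^{Cks}$. With probability at least $1-2^{-N}$ over $f$, every protocol of budget $k$ satisfies*

$$\mathbb E\,\big|\mathbb E[f(x)\mid v_1]\big|\ \le\ 12\,e^{-s/256}.$$

**Proof Sketch** (full proof in Appendix A). A union bound over protocols fails, because there are too many of them. We count posterior distributions instead. After the protocol ends, we reveal a copy $w$ of $x$ with about $s$ flipped bits. The surrogate correction lets us extract a small amount of noise from each receiver's channel and compare it with the noise in $w$. This shows that the posterior remains spread over many points, except with probability $e^{-\Omega(s)}$. The posterior is also a product of $N$ smooth factors, so it has a short approximate description. There are too few such descriptions to fit a random $f$ on that many points.

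### 4.2 The Variance Reduction Protocol

**Theorem 3.** *There is a constant $C$, depending only on $W$, with the following property. For all $b\ge1$, integers $r\ge C$ and $N\ge e^{Cr}$, there is a protocol of budget at most $r+C(b+\ln r)$ such that, for every $Q$, every agent $i$ has an unbiased critic with*

$$\ln\big(1+\operatorname{Var}(\hat Q_i\mid z)\big)\le 12N\exp\!\big(-e^{\Lambda r}/(2r)\big)\quad\text{for all }z.$$

**Proof Sketch** (full proof in Appendix B). The agents form groups. In each group, a leader obtains and announces an estimate that is mostly correct. Each member then spends $r$ symbols signalling whether its own entry is wrong. A few monitors report only those signals for which all $r$ receptions have the extreme likelihood ratio. Such receptions are rare, so they are cheap to report. The leader repairs the entries that are reported often. Finally, each agent inverts the small remaining error.

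The protocol does not depend on $Q$. Its cost is additive in $b$, so agents that encode a batch of time steps together pay the term $r$ once per batch.

## 5 Consequences for Policy Gradients

Let $f$ satisfy the conclusion of Theorem 2, and put $\Delta=12e^{-s/256}$. Consider a one-step game in which each agent observes a uniform bit $x_j$. Agent 1 chooses $a\in\{0,1\}$ from a logistic policy at parameter zero, so its score is $a-\frac12$. A *baseline* is a function $B$ of $v_1$, computed before the reward is seen, with $\mathbb E[B(a-\frac12)\mid x]=0$. This includes the message-dependent baseline of [1] whenever the messages do not depend on $a$.

**Corollary 2.** *For every protocol of budget $k$ and every baseline $B$:*

1. *With reward $(2a-1)f(x)$, we have $\operatorname{Var}(\hat g^1_{CTDE})\le\frac14$. For every unbiased critic, $(\hat Q_1-B)(a-\frac12)$ has variance at least $\frac14(\Delta^{-1}-1)$.*
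2. *With reward $f(x)$, the sampled-return gradient $(f(x)-B)(a-\frac12)$ has variance at least $\frac14(1-\Delta)$. Its variance is $\frac14$ with no baseline and $0$ with the centralized baseline.*

An unbiased policy gradient does not itself require an unbiased critic, since an agent can use sampled returns. Part 2 shows that communication then gives almost none of the benefit of a centralized baseline.

**Corollary 3.**

1. *For fixed $k$ and $A>0$, there are critics with Boolean circuits of size polynomial in $N$ whose unbiased estimates at budget $k$ all have worst-case variance at least $N^A$, for large $N$.*
2. *For almost every Boolean function of $N$ bits, the least number of noisy broadcasts that computes it with error $1/3$ is $N\big((\ln\ln N)/\Lambda+O(\ln\ln\ln N)\big)$.*

Both corollaries are proved in Appendix C.

## 6 Conclusions

We determined how the worst-case variance caused by noisy communication depends on the team size, the budget and the channel. With relaying, the exponent of the variance decays doubly exponentially in the budget, and no protocol improves the rate $\Lambda$.

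The results assume a fixed speaking order and a finite channel with positive entries. The hard critics are random or pseudorandom, and structured critics can be much cheaper. We make no claim about the running time of the final inversion. Two natural open problems are an explicit critic with exponential variance and a law for real-valued channel inputs.

## Appendix

We write $Pg$ for the expectation of $g$ under $P$, and $d(x,w)$ for Hamming distance. Besides Hoeffding's inequality, we use three standard facts.

- **Chernoff bounds.** Let $X$ be a sum of independent Bernoulli variables. If $\mathbb EX\le\mu$, then $\Pr(X\ge2\mu)\le e^{-\mu/3}$. If $\mathbb EX=\mu$, then $\Pr(X\le(1-\gamma)\mu)\le e^{-\gamma^2\mu/2}$.
- **Channel coding** [22]. For $D\ge1$, any $m$ bits can be sent with $O(m+D)$ uses of $W$ so that a given receiver errs with probability at most $e^{-D}$.
- **Bretagnolle–Huber inequality** [23]. The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$.

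## A Proofs of the Theoretical Results on the Lower Bound

All constants in this section depend only on $W$. Assume $N\ge4k$, and put

$$n=\lfloor N/(4k)\rfloor\ge N/(8k),\qquad \lambda=e^{\Lambda k},\qquad \varepsilon=1/(1+e^\Lambda).$$

Fix a protocol of budget $k$ after which agent 1 outputs a sign $o$. At least $N/(k+1)\ge n+1$ agents speak at most $k$ times. Choose a set $J$ of $n$ such agents that excludes agent 1. Fix the shared randomness and all inputs outside $J$. From now on, $x\in\{0,1\}^n$ denotes the inputs in $J$.

For $c\in\{0,1\}$, let $P_c$ be the law on $\Omega=\{0,1\}^k$ of $k$ copies of $c$, each flipped independently with probability $\varepsilon$. Then $1/\lambda\le P_1/P_0\le\lambda$. Let $P_x=\bigotimes_jP_{x_j}$.

### A.1 Product Form of the Likelihood

**Lemma 1.** *There are a set $\mathcal L$ with $|\mathcal L|\le2|\mathcal U|^{2kN}$, signs $o_\ell$, and nonzero functions $g_{i,\ell}:\Omega^n\to[0,1]$ for $i\le N$ and $\ell\in\mathcal L$, such that*

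$$\sum_\ell\prod_{i=1}^Ng_{i,\ell}(\xi^i)=1\quad\text{for all }\xi^1,\dots,\xi^N\in\Omega^n,$$

*and $\mathbb E[o\mid x]=\sum_\ell o_\ell L_\ell(x)$, where $L_\ell(x)=\prod_iP_xg_{i,\ell}$.*

*Proof.* For $u_0,u_1\in\mathcal U$ and $c\in\{0,1\}$, define

$$R(\cdot\mid u_0,u_1,c)=\frac{(1-\varepsilon)W(\cdot|u_c)-\varepsilon W(\cdot|u_{1-c})}{1-2\varepsilon}.$$

This is a probability distribution, because $(1-\varepsilon)/\varepsilon=e^\Lambda$. If $c$ is $x_j$ flipped with probability $\varepsilon$, then a sample from $R$ has law $W(\cdot|u_{x_j})$.

Give each agent $i$ an independent $\xi^i\sim P_x$, and simulate the protocol on a noiseless board. In each slot, the speaker $j$ posts the symbols $u_0,u_1$ that it would send with $x_j=0$ and with $x_j=1$, given its simulated receptions. If $j\notin J$, it posts its actual symbol twice. Each agent $i$ privately draws its reception from $R(\cdot\mid u_0,u_1,c)$. Here $c$ is the next unused bit of $\xi^i_j$ if $j\in J$, and is irrelevant otherwise. At the end, agent 1 posts $o$. Given $x$, the receptions have the same joint law as in the original protocol.

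Let $\ell$ be the final board. The posts of agent $i$ depend only on $\xi^i$, its private coins and the earlier board. Let $g_{i,\ell}(\xi^i)$ be the probability that agent $i$, when shown $\ell$ slot by slot, makes exactly its posts in $\ell$. The coins are independent, so the probability of $\ell$ given $(\xi^i)_i$ is $\prod_ig_{i,\ell}(\xi^i)$. Discard boards for which some factor vanishes identically, and average over the $\xi^i$. ∎

### A.2 Extracting Noise from the Receivers

Let $p>0$ be small enough that

$$\kappa:=8p\lambda(2+\ln2\lambda)\le\tfrac12 .$$

Given $x$, let $w$ be obtained by flipping each bit independently with probability $p$. Write $\mathbb E_{w|x}$ for the corresponding expectation. Define the corrected distributions

$$P'_c=\frac{(1-p)P_c-pP_{1-c}}{1-2p},\qquad P'_w=\bigotimes_jP'_{w_j}.$$

Since $p\le1/(4\lambda)$, these are positive probability distributions. They satisfy

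$$P_c=(1-p)P'_c+pP'_{1-c},\qquad \frac1{2\lambda}\le \frac{P'_{1-c}}{P_c}\le2\lambda.$$

Put $L'_\ell(w)=\prod_iP'_wg_{i,\ell}$. By Lemma 1, $\sum_\ell L'_\ell(w)=1$ for every $w$.

**Lemma 2.** *For every $\ell$ and $x$, we have $\mathbb E_{w|x}\ln L'_\ell(w)\ge(1+2\kappa)\ln L_\ell(x)$.*

*Proof.* Let $\rho=1-\kappa$. We first show that every $g\ge0$ on $\Omega^n$ satisfies

$$\mathbb E_{w|x}\ln P'_wg\ \ge\ \rho^{-1}\ln P_xg^\rho, \tag{1}$$

with the convention $\ln0=-\infty$.

*Base step.* Let $n=1$. By symmetry and scaling, assume $x=0$ and $P_0g=1$. Put $a=P'_1g\in[1/(2\lambda),2\lambda]$ and $h^2=P_0(\sqrt g-1)^2$. Then $P'_0g=(1-pa)/(1-p)$ and $pa\le\frac12$. Using $\ln y\le y-1$,

$$-\mathbb E_{w|x}\ln P'_wg=-p\ln a+(1-p)\ln\frac{1-p}{1-pa}\le p(a-1-\ln a)+\frac{p^2(a-1)^2}{1-pa}.$$

Write $v=\sqrt a$. The last term is at most $3p(v-1)^2$, since $p(v+1)^2\le2pa+2p\le\frac32$. For the first term,

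$$a-1-\ln a=(v-1)^2+2(v-1-\ln v).$$

If $v\ge\frac12$, then $v-1-\ln v\le(v-1)^2/v\le2(v-1)^2$. If $v<\frac12$, then $v-1-\ln v\le\frac12\ln2\lambda\le2(\ln2\lambda)(v-1)^2$. Hence

$$-\mathbb E_{w|x}\ln P'_wg\le4p(2+\ln2\lambda)(v-1)^2\le\kappa h^2.$$

The last step uses $(v-1)^2\le P'_1(\sqrt g-1)^2\le2\lambda h^2$, which follows from the triangle inequality in $L^2(P'_1)$.

On the other side, the weighted arithmetic–geometric mean inequality gives

$$g^\rho\le(2\rho-1)g+2\kappa\sqrt g=\rho g+\kappa-\kappa(\sqrt g-1)^2.$$

Thus $P_0g^\rho\le1-\kappa h^2$, and $\rho^{-1}\ln P_0g^\rho\le-\kappa h^2$. This proves (1) for $n=1$.

*Induction step.* Let $\phi_{w_1}(\xi_2,\dots,\xi_n)=P'_{w_1}g(\cdot,\xi_2,\dots,\xi_n)$, and let $P_*=\bigotimes_{j\ge2}P_{x_j}$. Apply the induction hypothesis, then Hölder's inequality, then the base step:

$$\rho\,\mathbb E_{w|x}\ln P'_wg\ \ge\ \mathbb E_{w_1|x_1}\ln P_*\phi_{w_1}^\rho\ \ge\ \ln P_*\exp\big(\rho\,\mathbb E_{w_1|x_1}\ln\phi_{w_1}\big)\ \ge\ \ln P_xg^\rho .$$

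Finally, if $0\le g\le1$, then $g^\rho\ge g$ and $\ln P_xg\le0$. Since $\rho^{-1}\le1+2\kappa$, the right side of (1) is at least $(1+2\kappa)\ln P_xg$. Sum this bound over $g=g_{i,\ell}$. ∎

Since $\ln|\mathcal L|=O(kN)=O(k^2n)$ and $2+\ln2\lambda=O(k)$, there is a constant $C_0$ with

$$\kappa\ln|\mathcal L|\le C_0k^3\lambda\,pn. \tag{2}$$

### A.3 The Posterior Is Spread Out

Let $x$ be uniform. Given $x$, draw $\ell$ with probability $L_\ell(x)$ and draw $w$ independently as above. Define

$$\pi_w(x)=p^{d(x,w)}(1-p)^{n-d(x,w)},\qquad A_\ell(w)=\sum_x\pi_w(x)L_\ell(x).$$

Then $A_\ell(w)=\Pr(\ell\mid w)$. The posterior of $x$ given $(\ell,w)$ is

$$\mu_{\ell,w}(x)=\pi_w(x)L_\ell(x)/A_\ell(w).$$

Put $s=pn$ and $H=s\ln(1/p)$. For a sufficiently large constant $C_1$, assume

$$\ln(1/p)\ge C_1k^3\lambda. \tag{3}$$

By (2), this ensures both $\kappa\le\frac12$ and $2\kappa\ln|\mathcal L|+2s\le H/8$.

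**Lemma 3.** *With probability at least $1-5e^{-s/256}$, we have $d(x,w)\le2s$ and $\mu_{\ell,w}(x)\le e^{-H/2}$.*

*Proof.* We consider four events.

(a) $\ln(1/L_\ell(x))\le\ln|\mathcal L|+s$. This fails with probability at most $e^{-s}$, by summing over $\ell$.

(b) $\mathbb E_{w|x}\ln A_\ell(w)\ge\mathbb E_{w|x}\ln L'_\ell(w)-s$. By Jensen's inequality,

$$\mathbb E\exp\Big(\mathbb E_{w|x}\ln\frac{L'_\ell(w)}{A_\ell(w)}\Big)\le\mathbb E\,\frac{L'_\ell(w)}{A_\ell(w)}=\mathbb E_w\sum_\ell L'_\ell(w)=1.$$

By Markov's inequality, (b) fails with probability at most $e^{-s}$.

(c) $\ln A_\ell(w)\ge\mathbb E_{w|x}\ln A_\ell(w)-H/8$. Fix $(x,\ell)$, and let $F(w)=\ln A_\ell(w)/\ln(1/p)$. Flipping a bit of $w$ changes each $\pi_w(x')$ by a factor of at most $1/p$ in either direction. It therefore changes $F$ by at most one.

Reveal the flip indicators $e_j=w_j\oplus x_j$ in order. The Doob martingale of $F$ has increments $\beta_j(e_j-p)$, where $\beta_j$ is predictable and $|\beta_j|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

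$$\mathbb E_{w|x}e^{-\eta(F-\mathbb E_{w|x}F)}\le e^{\eta^2s}\qquad(0\le\eta\le1).$$

Taking $\eta=1/16$ shows that (c) fails with probability at most $e^{-s/256}$.

(d) $3s/4\le d(x,w)\le2s$. By the Chernoff bounds, this fails with probability at most $e^{-s/32}+e^{-s/3}$.

When all four events hold, Lemma 2 gives

$$\ln\frac{L_\ell(x)}{A_\ell(w)}\le2\kappa\ln\frac1{L_\ell(x)}+s+\frac H8\le2\kappa\ln|\mathcal L|+2s+\frac H8\le\frac H4.$$

Also $\pi_w(x)\le p^{3s/4}=e^{-3H/4}$. Multiplying the two bounds proves the lemma. ∎

### A.4 There Are Few Posteriors

Let $\mathcal B_w=\{x:d(x,w)\le2s\}$, and let $\nu_{\ell,w}$ be $\mu_{\ell,w}$ conditioned on $\mathcal B_w$. Put

$$X=N^5e^{2s}\lambda^{8s}.$$

**Lemma 4.** *There is a family $\mathcal F$ of distributions on $\{0,1\}^n$, independent of the protocol, with $\ln|\mathcal F|\le66X$. Every $\nu_{\ell,w}$ is within $\ell_1$ distance $e^{-s}$ of a member of $\mathcal F$.*

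*Proof.* On $\mathcal B_w$, the distribution $\nu_{\ell,w}$ is proportional to $\pi_w(x)\prod_i\varphi_i(x)$, where

$$\varphi_i(x)=\frac{P_xg_{i,\ell}}{P_wg_{i,\ell}}=\mathbb E_{\xi\sim G_i}\frac{P_x(\xi)}{P_w(\xi)},\qquad G_i(\xi)\propto g_{i,\ell}(\xi)P_w(\xi).$$

For $x\in\mathcal B_w$, each ratio $P_x(\xi)/P_w(\xi)$ lies in $[\lambda^{-2s},\lambda^{2s}]$.

Let $\gamma=e^{-s}/(8N)$ and $m=\lceil n\lambda^{8s}/\gamma^2\rceil$. Let $\hat\varphi_i(x)$ be the average of this ratio over $m$ independent samples from $G_i$. By Hoeffding's inequality, for each $x\in\mathcal B_w$,

$$\Pr\big(|\hat\varphi_i(x)-\varphi_i(x)|>\gamma\lambda^{-2s}\big)\le2e^{-2n}.$$

Since $2^{n+1}e^{-2n}<1$, some choice of samples gives $|\hat\varphi_i/\varphi_i-1|\le\gamma$ on all of $\mathcal B_w$.

Make such a choice for each $i$, and let $\hat\nu\propto\pi_w\prod_i\hat\varphi_i$ on $\mathcal B_w$. Then $\hat\nu/\nu_{\ell,w}\in[e^{-3\gamma N},e^{3\gamma N}]$, so the $\ell_1$ distance is at most $6\gamma N\le e^{-s}$.

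The distribution $\hat\nu$ is specified by $w$ and $Nm$ elements of $\Omega^n$. Let $\mathcal F$ contain all distributions specified in this way. Then $\ln|\mathcal F|\le n+Nmkn\le66X$, using $kn\le N$. ∎

### A.5 Proof of Theorem 2

The claim is trivial for $s<40$, so assume $s\ge40$. For large $C$, the hypothesis gives $N\ge4k$, and $p=s/n$ satisfies (3). Put $\beta=2e^{-H/2}$. Let $t_0$ be an even integer in $[200X,200X+2]$. For large $C$, the values of $f$ are $t_0$-wise independent.

We first check that

$$t_0\beta e^{2s}\le e^{-1}. \tag{4}$$

Since $N\le8ks/p$, we have $\ln(2t_0e^{2s+1})\le5\ln(1/p)+O(ks)$. The first term is at most $H/8$ because $s\ge40$. The second is at most $H/8$ by (3), once $C_1$ is large. This proves (4).

Fix a set $J$, the inputs outside $J$, and $\hat\nu\in\mathcal F$. Let

$$Z=\sum_x\min\{\hat\nu(x),\beta\}f(x).$$

The squares of these coefficients sum to at most $\beta$. The $t_0$-th moment of $Z$ is the same as for independent signs, so $\mathbb EZ^{t_0}\le(t_0\beta)^{t_0/2}$. By (4) and Markov's inequality,

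$$\Pr(|Z|>e^{-s})\le e^{-t_0/2}\le e^{-100X}.$$

There are at most $3^Ne^{66X}$ choices to consider. Thus, with probability at least $1-2^{-N}$, all of them satisfy $|Z|\le e^{-s}$. Fix an $f$ with this property.

Now take any protocol, let $o$ be the sign of $\mathbb E[f\mid v_1]$, and apply Sections A.1–A.4. For each $(\ell,w)$, call $x$ *good* if it satisfies both conclusions of Lemma 3. Let $\delta_{\ell,w}$ be the posterior probability that $x$ is not good. We claim that

$$\Big|\sum_x\mu_{\ell,w}(x)f(x)\Big|\le2\delta_{\ell,w}+2e^{-s}. \tag{5}$$

This is trivial if $\delta_{\ell,w}\ge\frac12$. Otherwise, $\mu_{\ell,w}\le\nu_{\ell,w}\le2\mu_{\ell,w}\le\beta$ at every good point. Both $\mu_{\ell,w}$ and $\min\{\nu_{\ell,w},\beta\}$ therefore dominate the restriction of $\mu_{\ell,w}$ to the good points. That restriction has mass $1-\delta_{\ell,w}$, and both dominating measures have mass at most one. Their $\ell_1$ distance is hence at most $2\delta_{\ell,w}$.

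Replacing $\nu_{\ell,w}$ by its approximation in $\mathcal F$ costs at most $e^{-s}$, and the resulting sum has absolute value at most $e^{-s}$. This proves (5).

The output $o_\ell$ is determined by $\ell$. Averaging (5) and using Lemma 3 gives

$$\mathbb E[f(x)\,o]\le10e^{-s/256}+2e^{-s}\le12e^{-s/256}.$$

This holds for every value of the shared randomness and of the inputs outside $J$. Averaging over them proves the theorem. ∎

## B Proofs of the Theoretical Results on the Protocol

Constants again depend only on $W$, and $r$ is sufficiently large. Choose $u^+,u^-,y^*$ with $W(y^*|u^+)=e^\Lambda W(y^*|u^-)$. In this section, put

$$\lambda=e^{\Lambda r},\qquad \alpha=W(y^*|u^+)^r,\qquad D=\lambda/r,\qquad M_0=\lceil\lambda^3/\alpha\rceil=e^{O(r)}.$$

To send a message *reliably* means to encode it so that a given receiver errs with probability at most $e^{-D}$. Messages are padded or truncated to the stated lengths, so the schedule is fixed.

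### B.1 Recovering the Data of One Group

**Lemma 5.** *A group of $M\in[M_0,2M_0)$ agents can use $M(r+O(b+\ln r))$ broadcasts so that, for every input, any given listener recovers all their data with probability at least $1-e^{-D/2}$.*

*Proof.* Designate one member as leader. We analyze each stage on the event that the earlier stages succeed.

*Stage 1: a coarse estimate.* Let $G=\lceil10\Lambda r\rceil$. Split the group into subgroups of sizes $g\in[G,2G)$. Each member broadcasts its data with a code of length $O(b+\ln r)$ and error at most $1/(200G)$. Each member then knows all the data of its subgroup with probability at least $0.99$, independently of the other members.

Over an alphabet of size $q=4^{b+1}$, a greedy construction gives a code of length $g$ and distance greater than $g/2$ with at least $q^g/(2^gq^{g/2})=2^{bg}$ words. The $j$-th member of a subgroup encodes its estimate of the subgroup's data with this code. It broadcasts the $j$-th symbol with error at most $0.01$, at cost $O(b)$.

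The number of wrong symbols at the leader is dominated by $\mathrm{Bin}(g,0.02)$. Decoding succeeds if fewer than $g/4$ symbols are wrong. By Hoeffding's inequality, it fails with probability at most $e^{-g/10}\le1/\lambda$, independently across subgroups.

There are at most $M/G$ subgroups. By the Chernoff bound, the leader's estimate has at most $4M/\lambda$ wrong entries, except with probability $e^{-M/(3G\lambda)}\le e^{-D}$.

*Stage 2: confirmation.* The leader sends its estimate reliably, at cost $O(bM)$. Each member broadcasts $u^+$ a total of $r$ times if its own entry is wrong. Otherwise it broadcasts $u^-$ a total of $r$ times.

*Stage 3: monitoring.* Designate $R=\lceil12D/\alpha\rceil\le M$ members as monitors. A monitor lists member $j$ if all its $r$ receptions from $j$ in Stage 2 equal $y^*$. These events are independent. Their probability is $\alpha$ for a wrong entry and $\alpha/\lambda$ for a correct entry.

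Each list has expected size at most $5M\alpha/\lambda$. Its size exceeds $m=\lceil10M\alpha/\lambda\rceil$ with probability at most $e^{-m/6}\le e^{-D}$. A list of at most $m$ members can be described with $O(m\ln(eM/m))=O(mr)$ bits. Each monitor sends its list reliably. Since $D\le m$, the total cost is

$$O(Rmr)=O(DrM/\lambda)=O(M).$$

The leader marks the members that appear on at least $R\alpha/2$ lists. A wrong entry is missed with probability at most $e^{-R\alpha/8}$. Since $\lambda\ge4$, a correct entry is marked with probability at most $e^{-R\alpha/12}$. Both probabilities are at most $e^{-D}$.

*Stage 4: repair.* The leader sends the marked set reliably, at cost $O(M)$. A fixed set of $\lceil3D\rceil$ members act as helpers. Each helper reliably sends the values that it decoded at the start of Stage 1 for the at most $4M/\lambda$ marked members. The total cost is $O(D(bM/\lambda+D))=O(bM)$.

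For each member $j$, a strict majority of the helpers decoded $z_j$ correctly, except with probability $e^{-D}$, by Hoeffding's inequality. We take a union bound over all $j$, so no independence from the marked set is needed. The leader repairs the marked entries by majority vote. It sends the result reliably, at cost $O(bM)$.

Altogether there are $O(M)$ failure events, each of probability at most $e^{-D}$. Since $M=e^{O(r)}$ and $D=e^{\Lambda r}/r$, their total probability is at most $e^{-D/2}$. The stated costs sum to $M(r+O(b+\ln r))$. ∎

### B.2 Proof of Theorem 3

Partition the agents into groups with sizes in $[M_0,2M_0)$, and run Lemma 5 separately in each group. Fix agent $i$, and let $\hat z$ be its estimate of $z$. Given $z$, its estimates for different groups are independent. The law of each estimate depends only on the data of that group.

The matrix $K(z,z')=\Pr(\hat z=z'\mid z)$ is therefore a tensor product of at most $N$ stochastic matrices $K_1,K_2,\dots$. Their diagonal entries are at least $1-\delta$, where $\delta=e^{-D/2}\le\frac14$.

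Use the maximum absolute row sum as the matrix norm. Then $\|K_j-I\|\le2\delta$. The Neumann series shows that $K_j$ is invertible and

$$1+\|K_j^{-1}-I\|\le(1-2\delta)^{-1}\le e^{4\delta}.$$

This norm is multiplicative under tensor products. With $y=N\delta$, it follows that $\|K^{-1}-I\|\le e^{4y}-1$.

Define $\hat Q_i=(K^{-1}Q)(\hat z)$. It is unbiased, since $\mathbb E[\hat Q_i\mid z]=(KK^{-1}Q)(z)=Q(z)$. Its error is at most $e^{4y}-1$ when $\hat z=z$, and at most $2e^{4y}$ otherwise. The latter event has probability at most $y$. Hence

$$\operatorname{Var}(\hat Q_i\mid z)\le(e^{4y}-1)^2+4ye^{8y}\le(e^{8y}-1)+(e^{4y}-1)e^{8y}=e^{12y}-1.\qquad∎$$

## C Proofs of Theorem 1 and the Corollaries

### C.1 Proof of Theorem 1

*Upper bound.* Apply Theorem 3 with $r=k-\lceil C(b+\ln k)\rceil$. For fixed $b$, we have $e^{\Lambda r}=e^{\Lambda k}k^{-O(1)}$. Choose $c$ small enough that $N\ge e^{Cr}$. For large $k_0$, the factors $12$ and $2r$ are absorbed in $k^{O(1)}$.

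*Lower bound.* Restrict each $z_j$ to two values, identified with a bit $x_j$. Put $\lambda=e^{\Lambda k}$, and let $s=N\exp(-Ck^3\lambda)$ with $C$ from Theorem 2.

First suppose $s\ge1300$. Take $Q=f$ from Theorem 2, and put $\Delta=12e^{-s/256}$. Since $|f|=1$,

$$\mathbb E\big(\mathbb E[f\mid v_1]\big)^2\le\Delta. \tag{6}$$

For an unbiased critic, the Cauchy–Schwarz inequality gives

$$1=\mathbb E[\hat Q_1f]=\mathbb E\big[\hat Q_1\,\mathbb E[f\mid v_1]\big]\le\sqrt{\Delta\,\mathbb E\hat Q_1^2}.$$

Thus $\mathbb E\operatorname{Var}(\hat Q_1\mid x)\ge\Delta^{-1}-1$, and

$$\ln(1+V)\ge s/256-\ln12\ge s/512.$$

Now suppose $s<1300$. We may assume $N\ge4k$, by the choice of $c$ and $k_0$. Take $Q(x)=(-1)^{\sum_jx_j}$, and consider an unbiased critic with worst-case variance $v$. By Chebyshev's inequality, its sign $o$ errs with probability at most $v$ on every input.

Fix the shared randomness and the inputs outside $J$ so that the average error remains at most $v$. Use the notation of Appendix A, with $p$ sufficiently small. Jensen's inequality gives $\mathbb E\ln(L'_\ell(w)/A_\ell(w))\le0$. Lemma 2 and (2) therefore give

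$$I(x;\ell\mid w)=\mathbb E\ln\frac{L_\ell(x)}{A_\ell(w)}\le2\kappa\,\mathbb E\ln\frac1{L_\ell(x)}\le2C_0k^3\lambda\,pn.$$

Let $w^{(j)}$ be $w$ with bit $j$ flipped, and let $L(w)$ denote the distribution $(L_\ell(w))_\ell$. All these distributions are positive on the finite set $\mathcal L$. As $p\to0$ with the protocol fixed,

$$I(x;\ell\mid w)=p\sum_{j=1}^n\mathbb E_w\,\mathrm{KL}\big(L(w^{(j)})\,\|\,L(w)\big)+O(p^2).$$

The average divergence between neighboring inputs is thus at most $2C_0k^3\lambda$. Neighboring inputs have opposite values of $Q$. The Bretagnolle–Huber inequality and Jensen's inequality give

$$v\ge\tfrac14\exp(-2C_0k^3\lambda).$$

Since $N<1300\exp(Ck^3\lambda)$, we obtain $\ln(1+V)\ge N\exp(-O(k^3\lambda))$ in this case too. ∎

### C.2 Proofs of the Corollaries

*Corollary 1.* Substitute the stated budgets into Theorem 1, and use that $V(N,k)$ is nonincreasing in $k$.

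*Corollary 2.* The actions are independent of $x$, so they count as private randomness and (6) applies.

In part 1, $\hat g^1_{CTDE}=f(x)/2$. The estimator $\hat g=(\hat Q_1-B)(a-\frac12)$ is a function of $v_1$ and satisfies $\mathbb E[\hat g\mid x]=f(x)/2$. As above, $\mathbb E\hat g^2\ge1/(4\Delta)$, while $(\mathbb E\hat g)^2\le\frac14$.

In part 2, the estimator has mean zero. By (6), its variance is

$$\tfrac14\mathbb E(f-B)^2\ge\tfrac14\mathbb E\operatorname{Var}(f\mid v_1)\ge\tfrac14(1-\Delta).$$

*Corollary 3.* For part 1, take $s=256(A\ln N+\ln24)$ in Theorem 2. The required independence is $t=N^{O(1)}$ for fixed $A$ and $k$. One output bit of a random polynomial of degree less than $t$ over $\mathbb F_{2^N}$ is $t$-wise independent and has a circuit of size $t\,N^{O(1)}$. Some such function satisfies Theorem 2. Its unbiased estimates have worst-case variance at least $\Delta^{-1}-1\ge N^A$.

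For part 2, take $s=1000$, so that $\Delta<\frac13$. Theorem 2 rules out error $\frac13$ for all budgets up to $(\ln\ln N)/\Lambda-O(\ln\ln\ln N)$. Conversely, take $r=\lceil(\ln\ln N+2\ln\ln\ln N)/\Lambda\rceil$ in Appendix B. Agent 1 then recovers the entire input with failure probability at most $Ne^{-D/2}=o(1)$, and can evaluate any function. ∎
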